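# Inexact Branch-and-Bound for Least Trimmed Squares: Accuracy Thresholds for the Hyperplane Arrangement Formulation on Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately node relaxations must be solved in branch-and-bound for penalized least trimmed squares with $n$ observations and a fixed number $p$ of features. Meng, Gómez and Mazumder state an $\mathcal O(n^{p+1})$ node bound for their hyperplane arrangement formulation under exact solves, but their solver is inexact. We first show that the bound needs a nondegeneracy assumption: with one feature and exact solves, every branching rule can require $2^{n-5}$ nodes. We then consider independent observations with a regular density, a fixed trimming penalty, a ridge parameter of order $n$, and perspective parameters bounded away from $1/2$. For every monotone penalty on constraint violations, we determine the logarithm of the smallest tree size up to constant factors and an additive $\mathcal O(\log n)$. In particular, a polynomial-size optimality certificate exists under feasibility tolerance $\tau$ if and only if $\tau=\mathcal O(\log n/n)$. If the data are also bounded and the target gap is a small positive constant, the best tree obtainable with $K$ warm-started augmented Lagrangian iterations per node and penalty $\rho\ge1$ has size $\exp\Theta(\sqrt{n/(K\rho)})$, up to polynomial factors.

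## 1. Introduction

A few corrupted observations can ruin a least squares fit. Least trimmed squares (LTS; Rousseeuw 1984) guards against them by ignoring the observations that fit worst. Given $x_i\in\mathbb R^p$ and $y_i\in\mathbb R$ for $i\in[n]$, write $r_i(\beta)=y_i-x_i^\top\beta$. The penalized LTS problem, with $\lambda,\mu>0$, is

$$f^*=\min_{\beta\in\mathbb R^p} f(\beta),\qquad f(\beta)=\frac\lambda2\|\beta\|^2+\sum_{i=1}^n\phi_{\rm cap}(r_i(\beta)),\qquad \phi_{\rm cap}(r)=\min\{r^2/2,\mu\}. \tag{1}$$

Gómez and Neto (2025) introduced perspective formulations for LTS. Meng, Gómez and Mazumder (2026), henceforth MGM, added constraints that force inliers to have $|r_i|\le\sqrt{2\mu}$ and outliers to have $|r_i|\ge\sqrt{2\mu}$. Branching then confines $\beta$ to cells of a hyperplane arrangement, and their Proposition 5 bounds the tree by $\mathcal O(n^{p+1})$ nodes. Xu et al. (2026) extend this approach to other losses.

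The bound assumes that infeasible nodes are recognized at once. MGM's fastest solver on large synthetic instances instead uses an augmented Lagrangian method with a fixed penalty and early stopping. Their Remark 3 notes that the guarantee then no longer applies, and reports that node counts change little in practice. First-order node solvers are also used for other problems (Hazimeh et al. 2022, Pivi et al. 2026), so it is natural to ask what their inaccuracy costs in nodes.

For linear problems with exact relaxations, exponential lower bounds go back to Jeroslow (1974), and polynomial bounds on random instances are due to Dey et al. (2023) and Borst et al. (2023). We are not aware of earlier matching bounds on tree size in terms of the accuracy of the node solver.

### Contributions

1. **Exact solves.** Proposition 5 of MGM is false without a nondegeneracy assumption. We give an instance with $p=1$ on which every tree has at least $2^{n-5}$ nodes, and we restore the bound with a valid tightening of the constraints.
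2. **Limited accuracy.** For fixed $p$, under the conditions on random data and parameters in Assumption 1, we prove matching bounds on the logarithm of the smallest tree size. One formula covers feasibility tolerances, quadratic penalties and bounded multipliers.
3. **Limited iterations.** Under the same conditions, with bounded data and a small fixed gap, warm-started augmented Lagrangian methods can produce polynomial trees if and only if $K\rho=\Omega(n/\log^2 n)$. With its fixed hyperparameters, MGM's solver explores $\exp\Omega(\sqrt n)$ nodes on such data under every branching rule.

The upper bounds in items 2 and 3 concern the size of a certificate: they assume an optimal incumbent and may branch on observations that are not fractional. These results are asymptotic in $n$ with $\mu$ fixed. They do not conflict with MGM's experiments, in which $n\le5000$ and $\mu$ is tuned to flag a few outliers.

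### Outline

Section 2 reviews the formulation and sets up the model. Section 3 treats exact solves, Section 4 limited accuracy, and Section 5 limited iterations. Longer proofs are in Appendix A.

## 2. Review of the hyperplane arrangement framework

Dividing $y$ and $\beta$ by $\sqrt{2\mu}$, we assume that $\mu=1/2$. Then $f^*\le f(0)\le n/2$. The *margin* of observation $i$ is $m_i(\beta)=\big||r_i(\beta)|-1\big|$. The matrix with rows $x_i^\top$ is denoted by $X$.

### 2.1. Node relaxations

We use the projected formulation in Propositions 6–8 of MGM. For $0<d<1/2$ and $s=\sqrt{2d}$, the perspective relaxation of the loss is

$$\bar\phi(r;d)=\begin{cases} r^2/2,& |r|\le s,\\[2pt] \dfrac12-\dfrac{(1-s|r|)^2}{2(1-s^2)},& s\le |r|\le 1/s,\\[6pt] 1/2,& |r|\ge 1/s.\end{cases}$$

Both $\bar\phi$ and $\phi_{\rm cap}$ are even and 1-Lipschitz. Moreover, $2d\,\phi_{\rm cap}\le\bar\phi\le\phi_{\rm cap}$ and $\bar\phi(1;d)=s/(1+s)$.

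A node is a labeling $\sigma:\mathcal F\to\{-,0,+\}$ of a set $\mathcal F\subseteq[n]$ of *fixed* observations. The labels have intervals $I_-=(-\infty,-1]$, $I_0=[-1,1]$, $I_+=[1,\infty)$ and losses $\ell_0(r)=r^2/2$, $\ell_\pm(r)=1/2$. The node relaxation minimizes

$$g_\sigma(\beta)=\frac\lambda2\|\beta\|^2+\sum_{i\in\mathcal F}\ell_{\sigma_i}(r_i(\beta))+\sum_{i\notin\mathcal F}\bar\phi(r_i(\beta);d_i)$$

subject to $r_i(\beta)\in I_{\sigma_i}$ for $i\in\mathcal F$. The root bound is $\zeta_0=\min g_\emptyset$. Branching on an unfixed observation creates three children, one for each label. The function $g_\sigma$ is pointwise nondecreasing along each path, and

$$g_\sigma(\beta)\ge\frac\lambda2\|\beta\|^2,\qquad g_\sigma(\beta)\ge f(\beta)-\frac{n-|\mathcal F|}{2}. \tag{2}$$

We call $d$ *admissible* if $\sum_i\frac{2d_i}{1-2d_i}x_ix_i^\top\preceq\lambda I$. By a Schur complement, this is MGM's semidefiniteness condition. It makes every $g_\sigma$ convex.

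The *correct label* of $i$ at $\beta$ is $0$ if $|r_i(\beta)|\le1$, and the sign of $r_i(\beta)$ otherwise. The *violation* of a fixed observation is $v_i(\beta)=\operatorname{dist}(r_i(\beta),I_{\sigma_i})$. An incorrect label has $v_i(\beta)\ge m_i(\beta)$.

### 2.2. Inexact bounds

A *profile* is a nondecreasing function $P:[0,\infty)\to[0,\infty]$ with $P(0)=0$. Define

$$G_\sigma(\beta)=g_\sigma(\beta)+\sum_{i\in\mathcal F}P(v_i(\beta)).$$

Given a target gap $\varepsilon\in[0,1)$, a node is *closed* if its bound $\inf G_\sigma$ is at least $(1-\varepsilon)f^*$, and *open* otherwise. Let $T(P,\varepsilon)$ be the least number of nodes in a tree whose leaves are all closed. By (2), such a tree exists. Any solver that certifies gap $\varepsilon$ with node bounds at most $\inf G_\sigma$ needs at least $T(P,\varepsilon)$ nodes.

Enforcing the residual constraints up to a tolerance $\tau$ corresponds to $P=0$ on $[0,\tau]$ and $P=\infty$ beyond. Exact solves are the case $\tau=0$, in which nodes pruned by infeasibility or integrality are closed.

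For augmented Lagrangians, write the node constraints as $c_j(\beta)\le0$. Each $c_j$ has the form $\pm r_i\pm1$, and there are at most two per fixed observation. For multipliers $\nu\ge0$, let

$$L_\sigma(\beta,\nu)=g_\sigma(\beta)+\sum_j\psi(c_j(\beta),\nu_j).$$

MGM use $\psi(c,\nu)=\nu c+\frac\rho2[c]_+^2$. The classical choice (Rockafellar 1976) is $\psi(c,\nu)=([\nu+\rho c]_+^2-\nu^2)/(2\rho)$. Both satisfy

$$\nu c\le\psi(c,\nu)\le\nu[c]_++\frac\rho2[c]_+^2. \tag{3}$$

Multipliers of size at most $\Lambda$ therefore give bounds no larger than those of the profile $P(u)=\Lambda u+\rho u^2/2$. For MGM's choice of $\psi$ and admissible $d$, the minimax theorem shows that the best such multipliers attain the profile bound.

### 2.3. Random data

**Assumption 1.** The dimension $p$ is fixed, and the pairs $(x_i,y_i)$ are independent draws from a fixed density. In addition:

- (a) $\mathbb E\|x\|<\infty$, and the conditional density of $y$ given $x$ is uniformly bounded.
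- (b) The joint density is bounded away from zero near $(x,y)=(0,1)$.
- (c) $\lambda\ge\alpha n$ and $0<d_i\le\bar d$ for constants $\alpha>0$ and $\bar d<1/2$. These parameters may depend on the data.

Conditions (a) and (b) hold in the Gaussian linear model, also with independent additive contamination of the responses. MGM take $\lambda$ proportional to $\operatorname{tr}(X^\top X)/p$ and $2d_i=0.9\lambda/(0.9\lambda+\|X\|_2^2)$. This choice satisfies (c) with probability tending to one, and it keeps $d_i$ bounded away from zero.

Put $R=\max\{1,3/\sqrt\alpha\}$ and $\Delta=(1-\sqrt{2\bar d})/8$. All minimizers of $f$ and $g_\emptyset$ have norm at most $R$. The difference $\phi_{\rm cap}-\bar\phi$ is 2-Lipschitz and is at least $2\Delta$ at $r=\pm1$. Hence

$$m_i(\beta)\le\Delta/2\quad\Longrightarrow\quad \bar\phi(r_i(\beta);d_i)\le\phi_{\rm cap}(r_i(\beta))-\Delta. \tag{4}$$

Unspecified constants may depend on $p$, the distribution, $\alpha$ and $\bar d$. The following lemma is proved in Appendix A.1.

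**Lemma 1.** *Under Assumption 1 there are constants $0<a\le1\le A$ such that, with probability at least $1-1/n$, the following hold for all $k\le n$.*

*(i) For all $\beta$ and $u>0$, at most $A(ku+\log n)$ indices $i\le k$ have $m_i(\beta)\le u(1+\|x_i\|)$.*

*(ii) If $0<u\le1$, $\|\beta\|\le R$ and $\|\beta'-\beta\|\ge u$, then at least $aku-A\log n$ indices $i\le k$ have*

$$1-u\le r_i(\beta)\le1-au\qquad\text{and}\qquad r_i(\beta')\ge1+au.$$

Whenever Assumption 1 is in force, we take $n$ large and work on this event. Applying (ii) at a minimizer of $f$, first with $u=1/2$ and then with $u=\Delta/2$ and (4), gives

$$f^*\ge an/32,\qquad \zeta_0\le f^*-a\Delta^2n/4. \tag{5}$$

## 3. Exact node relaxations

### 3.1. An exponential lower bound

The proof of MGM's Proposition 5 identifies feasible labelings with regions of the arrangement $\{r_i=\pm1\}$. This is valid if the hyperplanes through each point have linearly independent normals. In general it fails, because the intervals $I_0$ and $I_+$ share an endpoint.

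**Proposition 1.** *Let $p=1$, $x_i=2^i$, $y_i=1$ and $0<\lambda\le1$, and let $d$ be admissible. With exact solves, every tree that certifies gap $\varepsilon$ has at least $2^{(1-\varepsilon)n-5}$ nodes. This holds for three-way branching and for dichotomy on MGM's binary variables $z_i^\pm$, which indicate the labels $\pm$.*

*Proof.* We have $2f(\beta)\ge n-\sum_i[1-(1-2^i\beta)^2]_+$. The $i$th summand is positive only if $0<2^i\beta<2$. If $b$ is the largest such value of $2^i\beta$, the sum is at most

$$\sum_{k\ge0}\left(2b\,2^{-k}-b^24^{-k}\right)=4b-\tfrac43b^2\le3.$$

Thus $f^*\ge(n-3)/2$. Admissibility gives $\sqrt{2d_i}\le2^{-i}$, so $\sum_i\bar\phi(1;d_i)<1$.

At a node with $k$ fixed observations, all labeled $0$ or $+$, the point $\beta=0$ is feasible and has value less than $k/2+1$. Every such node with $k\le(1-\varepsilon)(n-3)-2$ is therefore open, and it has two children of the same kind. This gives the bound.

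Under dichotomy, follow $z_i^-=0$ whenever $z_i^-$ is selected. This does not change the relaxed loss at $r_i=1$, whose minimizer already has $z_i^-=0$. Follow both children whenever $z_i^+$ is selected. In each, $r_i=1$ remains feasible at cost at most $1/2$. The same argument applies, with $k$ counting the fixed variables $z_i^+$. ∎

**Example 1.** Poor scaling is not essential. Let $n$ be even, $x_i=(-1)^i$, $y_i=1$ and $\lambda=0.01n$, which is the ridge level of MGM's synthetic experiments. For every $\beta$, at least half of the residuals are at least $1$, so $f^*\ge n/4$. A uniform admissible $d$ has $\bar\phi(1;d)\le1/11$. The nodes considered above have bound at most $k/2+(n-k)/11$, which is below $0.99f^*$ for $k\le0.38n$. Even a 1% gap thus requires $2^{0.38n}$ nodes. ∎

### 3.2. Restoring the polynomial bound

Ties can be removed by changing the status of one observation and refitting, in the spirit of the exchange method of Hawkins (1994). Observations with $x_i=0$ contribute constants and may be deleted. The others have leverage $h_i=x_i^\top(X^\top X+\lambda I)^{-1}x_i\in(0,1)$.

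**Proposition 2.** *Every minimizer $\beta^*$ of (1) has $m_i(\beta^*)\ge h_i/4$. The finite endpoints of the intervals for observation $i$ may therefore be moved inward by $h_i/4$. Suppose that a solver discards every node at which no $\beta$ has all fixed residuals at distance less than $h_i/4$ from their tightened intervals. For fixed $p$, its tree has $\mathcal O(n^{p+1})$ nodes for all data and all three-way branching rules.*

*Proof.* The point $\beta^*$ minimizes the quadratic objective defined by its own inlier set. Change the status of observation $i$, and put $r=r_i(\beta^*)$. At $\beta^*$, the new quadratic has value $f^*+|r^2-1|/2$ and gradient $\pm rx_i$. Its Hessian is at most $X^\top X+\lambda I$, so refitting lowers the value by at least $r^2h_i/2$. Optimality gives $|r^2-1|\ge h_ir^2$. Hence either $|r|\ge1+h_i/2$ or $|r|\le(1+h_i)^{-1/2}\le1-h_i/4$.

At a surviving node, some $\beta$ places every fixed residual in the interior of its original interval. The node therefore agrees with one of the $\mathcal O(n^p)$ full-dimensional regions of the arrangement. Each region agrees with at most one node at each depth, and every non-root node is a child of a surviving node. ∎

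Since $\sum_ih_i\le p$, Proposition 2 asks for a tolerance of order at most $1/n$ on average. The next section shows that nearly this accuracy is needed to certify optimality with MGM's formulation, even on data without ties.

## 4. Node relaxations of limited accuracy

Let $\eta(x)=\log(1+x)/x$, with $\eta(0)=1$ and $\eta(\infty)=0$. This function is decreasing, and

$$\frac1{1+x}\le\eta(x)\le\frac{1+\log(1+x)}{1+x}. \tag{6}$$

Define the *resolution* of a profile above scale $t$ by

$$\omega(P,t)=\sup_{t<u\le1}u\,\eta(P(u)),$$

where an empty supremum is zero. Informally, about $nu$ observations have margin at most $u$, and leaving them unfixed lowers the bound by about $nu$. That deficit can pay for about $nu/(1+P(u))$ incorrect labels. The logarithm of the number of ways to place them is of order $nu\,\eta(P(u))$.

**Proposition 3.** *Under Assumption 1 there are constants $c,C>0$ such that, for large $n$ and with probability at least $1-1/n$,*

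$$c\,n\,\omega(P,C\varepsilon)-C\log n\ \le\ \log T(P,\varepsilon)\ \le\ C\,n\,\omega(P,c\varepsilon)+C\log n$$

*for all profiles $P$ and all $\varepsilon\in[0,1)$ simultaneously.*

**Corollary 1.** *In the setting of Proposition 3 with $\varepsilon=0$, the following table gives $\log T$ up to constant factors and an additive $\mathcal O(\log n)$.*

| Node relaxation | $\log T$ | $T$ is polynomial if and only if |
|---|---|---|
| Feasibility tolerance $\tau\le1$ | $n\tau$ | $\tau=\mathcal O(\log n/n)$ |
| Quadratic penalty $\rho\ge1$, no multipliers | $n/\sqrt\rho$ | $\rho=\Omega(n^2/\log^2n)$ |
| Multipliers at most $\Lambda$, with $\Lambda\ge\max\{1,\rho\}$ | $n\log(1+\Lambda)/\Lambda$ | $\Lambda=\Omega(n)$ |

*Proof.* In the first row, $\omega(P,0)=\tau$. In the second, the substitution $x=u\sqrt\rho$ gives

$$\omega(P,0)=\rho^{-1/2}\sup_{0<x\le\sqrt\rho}\frac{2\log(1+x^2/2)}{x}=\Theta(\rho^{-1/2}).$$

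In the third, $\Lambda u\le P(u)\le2\Lambda u$ on $[0,1]$. Hence $\eta(2\Lambda)\le\omega(P,t)\le\eta(\Lambda)$ for every $t<1$. ∎

**Remark 1.** A positive target gap protects against a small feasibility tolerance: the smallest tree is polynomial when $\tau\le c\varepsilon$. A small gap does not protect against bounded multipliers, since the third row holds for every $\varepsilon<1/C$. ∎

### 4.1. Lower bound for all branching rules

Fix $u\le1$ with $u>8\varepsilon/(a\Delta^2)$, and put $\bar u=\Delta u/2$ and $\Pi=P(\bar u)$. Since $\eta(\Pi)\ge\eta(P(u))$, it suffices to prove

$$\log T\ge c\,n\bar u\,\eta(\Pi)-C\log n. \tag{7}$$

This is immediate if $\Pi=\infty$ or $an\bar u<4A\log n$. Otherwise, let $\beta^*$ minimize $f$. Lemma 1(ii) provides a set $\mathcal J$ of $2M$ observations with $r_i(\beta^*)\in[1-\bar u,1]$, where $M\ge an\bar u/4$. The choice of $u$ ensures $\Delta M>\varepsilon n$. Set

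$$w=\left\lfloor\frac{\Delta M}{2(1+\Pi)}\right\rfloor.$$

Take a tree with closed leaves and a string in $\{0,+\}^M$ with exactly $w$ plus signs. Walk down from the root as follows. At a branching outside $\mathcal J$, take the correct label at $\beta^*$. At the $j$th branching in $\mathcal J$, take the $j$th symbol of the string. Stop at a leaf or when the string is exhausted.

At each node of the walk, at least $M$ observations of $\mathcal J$ are unfixed. By (4), each lowers the objective at $\beta^*$ by at least $\Delta$. Each incorrect label raises it by at most $1+\Pi$. Therefore

$$G_\sigma(\beta^*)\le f^*-\Delta M+w(1+\Pi)\le f^*-\Delta M/2<(1-\varepsilon)f^*.$$

The walk thus never meets a leaf. Different strings end at different nodes, so $T\ge\binom Mw$.

If $w\ge1$, then $w\ge\Delta M/(4(1+\Pi))$ and $M/w\ge e(1+\Pi)$. By (6),

$$\log T\ge w\log(M/w)\ge\Delta M\eta(\Pi)/4.$$

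If $w=0$, then $1+\Pi>\Delta M/2$, and (6) gives $M\eta(\Pi)=\mathcal O(\log n)$. In both cases (7) holds. ∎

### 4.2. A branching rule that attains the bound

The rule postpones observations of small margin until little deficit remains. It locates them by successive halving, an idea from margin-based active learning (Balcan et al. 2007). Set

$$c_0=\frac{a^2}{64A},\qquad \bar\omega=\max\Big\{\omega(P,c_0\varepsilon),\frac{\log n}{n}\Big\},\qquad B=\frac{5A}{a^2},\qquad u_j=2^{-j},\qquad n_j=\Big\lceil\frac{Bn\bar\omega}{u_j}\Big\rceil.$$

A *witness* of a node is a point $\beta$ with $G_\sigma(\beta)<(1-\varepsilon)f^*$. A node is open exactly when it has a witness. Along each path, run the following stage for $j=0,1,\dots$ as long as $u_j\ge B\bar\omega$.

1. Branch on every unfixed observation $i\le n_j$.
2. Choose a witness $\theta$ of the current node. Branch on every unfixed observation with $m_i(\theta)>u_j(1+\|x_i\|)$.

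After the last stage, branch on all remaining observations. Within each step, observations are taken in index order, and a closed node immediately becomes a leaf. Appendix A.2 shows that this tree has at most $\exp(\mathcal O(n\bar\omega))$ nodes, which completes the proof of Proposition 3.

## 5. Warm-started augmented Lagrangian methods

With warm starts, multipliers can grow along a path even if each node receives few iterations. Corollary 1 therefore does not settle the behavior of MGM's solver.

We consider *$K$-step methods* with either choice of $\psi$. A node inherits its parent's multipliers, and new multipliers start at zero. The method performs at most $K$ iterations at the node, each of the form

$$\text{find }\hat\beta\text{ with }L_\sigma(\hat\beta,\nu)\le2\max\Big\{0,\min_\beta L_\sigma(\beta,\nu)\Big\},\qquad \nu\leftarrow[\nu+\rho\,c(\hat\beta)]_+. \tag{8}$$

The reported bound is at most $\min_\beta L_\sigma(\beta,\nu)$, where $\nu$ is zero or a multiplier vector held at that node. In this section, a node is closed if its reported bound is at least $(1-\varepsilon)f^*$.

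### 5.1. Lower bound

**Proposition 4.** *Let the data be arbitrary, with $\lambda\ge\alpha n$ and $K,\rho\ge1$. Suppose that $\zeta_0+\gamma n<(1-\varepsilon)f^*$ for some $\gamma>0$. Put*

$$W=(1+R)\Big(1+\max_i\max\{|y_i|,\|x_i\|\}\Big),\qquad t=\Big\lfloor\frac1W\sqrt{\frac{\gamma n}{6K\rho}}\Big\rfloor.$$

*Under any branching rule, a $K$-step method closes no node of depth at most $t$. Its tree has at least $3^t$ nodes.*

*Proof.* Note that $\gamma<1/2$ and $|c_j(\beta)|\le W\max\{1,\|\beta\|/R\}$. Consider a node of depth at most $t$ and multipliers bounded by $\rho KtW$. There are at most $2t$ constraints. For $\|\beta\|\le R$, inequality (3) and the definition of $g_\sigma$ give

$$|L_\sigma(\beta,\nu)-g_\sigma(\beta)|\le3\rho Kt^2W^2\le\frac{\gamma n}2,\qquad g_\sigma(\beta)-g_\emptyset(\beta)\le\frac{tW^2}2\le\frac{\gamma n}2. \tag{9}$$

In particular, $L_\sigma(0,\nu)\le n$. If instead $b=\|\beta\|/R>1$, then (2) and (3) give

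$$L_\sigma(\beta,\nu)\ge\tfrac92nb^2-\tfrac12\gamma nb>2n.$$

The next iterate in (8) therefore has norm at most $R$, and it increases each multiplier by at most $\rho W$.

A multiplier is updated at most $Kt$ times down to depth $t$. By induction over the iterations, the assumed bound on the multipliers holds throughout. Evaluating (9) at a minimizer of $g_\emptyset$ shows that every reported bound is at most $\zeta_0+\gamma n$. ∎

Let $\varepsilon_0=a\Delta^2/4$. By (5), the hypothesis of Proposition 4 holds under Assumption 1 whenever $\varepsilon\le\varepsilon_0$ and $0<\gamma\le a\Delta^2/16$.

MGM's Algorithm 2 has no explicit iteration limit. Its inner loop stops at an iterate with value $L$ and a bound $D\le\min_\beta L_\sigma(\beta,\nu)$ such that $(L-D)/L\le\epsilon_{\rm in}$. Its outer loop stops when successive bounds improve by a relative amount at most $\epsilon_{\rm out}$. We take these to be the bounds $D$ returned by the inner loop.

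**Corollary 2.** *Suppose that Assumption 1 holds, the $d_i$ are bounded away from zero, and $\varepsilon\le\varepsilon_0$. Fix $\rho\ge1$, $0<\epsilon_{\rm in}\le1/2$ and $\epsilon_{\rm out}>0$. With probability tending to one, and under any branching rule, MGM's solver explores $\exp\Omega(\sqrt n)$ nodes if the distribution has bounded support, and $\exp\Omega(\sqrt{n/\log n})$ nodes if it is Gaussian.*

*Proof.* The inner stopping rule implies the condition in (8). Since $\zeta_0\ge2(\min_id_i)f^*$, by (5) we can choose a constant $\gamma\le a\Delta^2/16$ with $\zeta_0\ge\gamma n$. Choose a constant $K$ with $(1+\epsilon_{\rm out})^{K-1}>2/\gamma$, and truncate the solver to $K$ iterations per node.

Down to depth $t$, (9) gives $L\ge\gamma n/2$ at the end of every inner loop. Hence $\gamma n/4\le D\le n/2$. The outer stopping rule must then apply within $K$ iterations, so the truncation has no effect at these depths.

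Pruning by integrality does not occur either. The iterates have norm at most $R$, so Lemma 1(ii) and (4) give $\Omega(n)$ observations with $\bar\phi<\phi_{\rm cap}$, of which at most $t$ are fixed. Proposition 4 now applies, with $W=\mathcal O(1)$ or $W=\mathcal O(\sqrt{\log n})$, respectively. ∎

### 5.2. A matching upper bound

Let $q_\sigma(\nu)=\min_\beta\{g_\sigma(\beta)+\nu^\top c(\beta)\}$. The *classical $K$-step method* uses the classical $\psi$ and performs $K$ iterations with exact inner minimization. It reports the larger of $q_\sigma(0)$ and $q_\sigma(\nu)$ at the final multipliers. By (3), it belongs to the class above.

**Proposition 5.** *Suppose that Assumption 1 holds and $d$ is admissible. Fix $\varepsilon\in(0,1)$. There is a constant $C_\varepsilon$ such that, for large $n$ and with probability at least $1-1/n$, the following holds for all $K,\rho\ge1$. Under a suitable branching rule, the classical $K$-step method closes all leaves of a tree with at most*

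$$\exp\Big(C_\varepsilon\sqrt{n/(K\rho)}+C_\varepsilon\log n\Big)$$

*nodes.*

The proof is in Appendix A.3. Combining Propositions 4 and 5 gives the threshold.

**Corollary 3.** *In the setting of Proposition 5, suppose that the distribution has bounded support and $\varepsilon\le\varepsilon_0$. The smallest tree over all $K$-step methods and branching rules has size $\exp\Theta(\sqrt{n/(K\rho)})$, up to polynomial factors. It is polynomial if and only if $K\rho=\Omega(n/\log^2n)$.*

## Appendix A. Additional Technical Details

### A.1. Proof of Lemma 1

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al. 2005, Theorem 5.1). Consider a class of sets with shatter function $\mathbb S$, and put $Z=\log\mathbb S(2k)+\log(4/\delta)$. With probability at least $1-2\delta$, every set in the class, with probability $\pi$ and empirical frequency $\hat\pi$ in $k$ independent samples, satisfies

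$$\pi-\hat\pi\le2\sqrt{\pi Z/k},\qquad \hat\pi-\pi\le2\sqrt{\hat\pi Z/k}.$$

Consequently, $k\pi/2-2Z\le k\hat\pi\le2k\pi+4Z$.

The sets in the lemma are Boolean combinations of at most four halfspaces in the coordinates $(x,y,\|x\|)$, so their shatter function is polynomial. Take $\delta=1/(2n^2)$ and a union bound over $k\le n$. Then $Z=\mathcal O(\log n)$, and it remains to bound the probabilities of the sets.

For (i), conditionally on $x$, the response must lie in two intervals of total length $4u(1+\|x\|)$. By Assumption 1(a), this has probability $\mathcal O(u)$.

For (ii), choose $\xi\in(0,1]$ such that the density is bounded below by a positive constant on $\{\|x\|\le\xi,\ |y-1|\le(R+1)\xi\}$. Let $\mathbf e=(\beta-\beta')/\|\beta-\beta'\|$, and consider the pairs $(x,y)$ with

$$\|x\|\le\xi,\qquad x^\top\mathbf e\ge\xi/2,\qquad 1-u\xi/4\le y-x^\top\beta\le1-u\xi/8.$$

They lie in that neighborhood and satisfy $y-x^\top\beta'\ge1+u\xi/4$. Their volume is a fixed positive multiple of $u$. Taking $a\le\xi/8$ small enough and $A$ large enough proves the lemma. ∎

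### A.2. Proof of the upper bound in Proposition 3

If $B\bar\omega>1$, the complete tree has at most $3^{n+1}=\exp(\mathcal O(n\bar\omega))$ nodes. Otherwise, let $J\le\log_2n$ be the last stage. For $j\le J$ we have $n_j\le n$ and $au_j\ge5\bar\omega$. We regard the nodes at which a stage starts and ends as part of that stage.

**Step 1: The total penalty at a witness.** A witness has norm at most $R$ by (2), and it is a witness of every ancestor. By Lemma 1(i), at most $2Anu_j$ observations are unfixed at the end of stage $j$. Thus at most $4Anu_j$ are unfixed during stage $j$, including when $j=0$. By (2), every witness $\beta$ of a node in stage $j$ satisfies

$$\sum_{i\in\mathcal F}P(v_i(\beta))+\varepsilon f^*<2Anu_j. \tag{10}$$

If such a witness exists, (5) and (10) imply $au_j>c_0\varepsilon$. For $u\in[au_j,1]$ we then have $\eta(P(u))\le\bar\omega/u$. This gives $P(u)\ge(u/\bar\omega)\log(1+P(u))$, and (6) gives $1+P(u)\ge u/\bar\omega$. Hence

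$$P(u)\ge\frac u{\bar\omega}\log\frac u{\bar\omega}\qquad\text{for }au_j\le u\le1. \tag{11}$$

**Step 2: Witnesses are close together.** Suppose that, once the first $n_j$ observations are fixed in stage $j$, a node has witnesses $\theta$ and $\beta$ with $\|\theta-\beta\|\ge u_j$. By Lemma 1(ii), at least

$$an_ju_j-A\log n\ge(aB-A)n\bar\omega\ge4An\bar\omega/a$$

fixed observations have $r_i(\theta)\le1-au_j$ and $r_i(\beta)\ge1+au_j$. Whatever its label, each has violation at least $au_j$ at one of the two points. By (11), $P(au_j)\ge au_j/\bar\omega$. The two total penalties thus sum to at least $4Anu_j$, contradicting (10).

Every witness of a descendant therefore lies within $u_j$ of the chosen $\theta$. An observation selected because $m_i(\theta)>u_j(1+\|x_i\|)$ has margin greater than $u_j$ at each such witness. Applying this to all stages up to $j$, we obtain, for every witness $\beta$ of a node in stage $j$,

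$$i\in\mathcal F\quad\Longrightarrow\quad i\le n_j\ \text{ or }\ m_i(\beta)>u_j. \tag{12}$$

**Step 3: Counting open nodes.** We count label vectors of bounded total penalty, much as Dey et al. (2023) and Borst et al. (2023) count solutions of bounded total reduced cost.

The *type* of $\beta$ is its sign vector with respect to the hyperplanes $r_i=\pm1$ and $r_i=\pm1\pm u_l$, for $i\le n$ and $l\le J$. There are $\mathcal O((n\log n)^p)$ types. Fix a stage $j$ that contains an open node, and fix a type. The type determines the correct labels and the sets

$$E=\{i\le n_j:m_i\le u_j\},\qquad S_0=\{i:m_i>1\},\qquad S_l=\{i:u_l<m_i\le2u_l\}\quad(1\le l\le j).$$

Lemma 1(i) gives $|E|\le A(B+2)n\bar\omega$ and $|S_l|\le3Anu_l$. The latter bound is trivial for $l=0$.

Take a node in stage $j$ with a witness of this type. Complete its labeling by giving each unfixed observation its correct label. The completed labeling and the depth determine the node. By (12), all incorrect labels lie in $E\cup S_0\cup\dots\cup S_j$.

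Let $w_l$ be the number of incorrect labels in $S_l$, and put $b=u_j/\bar\omega\ge5$. By (11), each of these labels costs at least $2^{j-l}b\log b$. Thus (10) gives

$$\prod_{l=0}^j b^{-2^{j-l}w_l}>e^{-2An\bar\omega}.$$

The sum of the left side over all labelings of $S_0\cup\dots\cup S_j$ equals

$$\prod_{l=0}^j\Big(1+2b^{-2^{j-l}}\Big)^{|S_l|}\le\exp\Big(6An\bar\omega\sum_{k\ge0}2^kb^{1-2^k}\Big)\le e^{12An\bar\omega}.$$

At most $3^{|E|}e^{14An\bar\omega}$ completed labelings are therefore possible. Summing over types, depths and stages, and using $n\bar\omega\ge\log n$, bounds the number of open nodes in all stages by $\exp(\mathcal O(n\bar\omega))$.

**Step 4: The remaining nodes.** After stage $J$, at most $2Anu_J<4ABn\bar\omega$ observations are unfixed. Each remaining subtree thus has $\exp(\mathcal O(n\bar\omega))$ nodes. Every other non-root node is a child of an open node counted in Step 3. ∎

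### A.3. Proof of Proposition 5

Put $N=n/(K\rho)$ and $u=a\varepsilon/(32A)$. Let $t_0$ be the least integer with

$$aut_0\ge2A\log n,\qquad a^3u^3t_0^2>4N. \tag{13}$$

Then $t_0=\mathcal O_\varepsilon(\sqrt N+\log n)$. If $2t_0>n$, the complete tree is small enough, and its leaves are closed because $q_\sigma(0)\ge f^*$. Assume from now on that $2t_0\le n$.

**Step 1: Two inequalities along a path.** Consider an iteration with minimizer $\hat\beta$ and update $\nu^+=[\nu+\rho c(\hat\beta)]_+$. Stationarity and convexity give the standard identity

$$q_\sigma(\nu^+)=g_\sigma(\hat\beta)+(\nu^+)^\top c(\hat\beta).$$

Also, $q_\sigma(\nu)\le g_\sigma(\hat\beta)+\nu^\top c(\hat\beta)$ and $\rho(\nu^+)^\top c(\hat\beta)=(\nu^+)^\top(\nu^+-\nu)$. It follows that

$$q_\sigma(\nu^+)-q_\sigma(\nu)\ge\rho\|[c(\hat\beta)]_+\|^2,\qquad g_\sigma(\hat\beta)\le q_\sigma(\nu^+)-\frac{\|\nu^+\|^2-\|\nu\|^2}{2\rho}.$$

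Passing to a child preserves $\|\nu\|$ and does not decrease the dual value. On the path to an open node, all dual values therefore lie in $[0,n/2]$.

Let this node have depth $H$. Let $V_t(\beta)$ be the sum of squared violations of the first $t$ observations fixed on its path, and let $\beta^{t,k}$ be the $k$th iterate at depth $t$. Summing the two inequalities and using (2) gives

$$\sum_{t=1}^H\sum_{k=1}^KV_t(\beta^{t,k})\le\frac{KN}2,\qquad \sum_{t=1}^H\sum_{k=1}^K\|\beta^{t,k}\|^2\le\frac{KH}\alpha. \tag{14}$$

**Step 2: The branching rule.** First branch on observations $1,\dots,2t_0$. At an open node of depth $2t_0$, consider the $Kt_0$ iterates at depths $t_0+1,\dots,2t_0$. By (14), their average value of $V_{t_0}$ is at most $N/(2t_0)$, and their average squared norm is at most $2/\alpha$. By Markov's inequality, one of them, denoted $\theta$, has

$$V_{t_0}(\theta)\le N/t_0,\qquad\|\theta\|\le R.$$

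Below this node, branch in index order on all unfixed observations with $m_i(\theta)>u(1+\|x_i\|)$, stopping at closed nodes. At the end, Lemma 1(i) leaves at most $2Anu$ observations unfixed. By (2) and (5),

$$q_\sigma(0)\ge f^*-Anu\ge(1-\varepsilon)f^*,$$

so all leaves are closed.

**Step 3: Counting open nodes.** If $\|\beta-\theta\|\ge u$, then Lemma 1(ii) and (13) give

$$V_{t_0}(\beta)+V_{t_0}(\theta)\ge(aut_0/2)(au)^2>2N/t_0.$$

Hence $V_{t_0}(\beta)>N/t_0$ for all such $\beta$.

Consider an open node of depth $H\ge3t_0$. The numbers $\inf V_t$ are nondecreasing in $t$, and by (14) their sum is at most $N/2$. For $2t_0<t\le H-t_0$, we thus have $\inf V_t\le N/(2t_0)$, so the infimum can be restricted to $\|\beta-\theta\|<u$.

On this ball, any label assigned after depth $2t_0$ that is incorrect at $\theta$ has violation greater than $u$. If it is assigned at depth $l\le H-t_0$, it contributes at least $u^2$ to $\inf V_t$ for every $t\in[l,H-t_0]$. The distinct positive integers $H-t_0-l+1$ associated with these labels therefore sum to at most $M=N/(2u^2)$.

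Each such position has two incorrect labels. For any $z>0$, the usual generating function bound for partitions shows that the number of choices is at most

$$e^{zM}\prod_{j\ge1}(1+2e^{-zj})\le\exp(zM+2/z).$$

Take $z=M^{-1/2}$. Allowing arbitrary labels at the first $2t_0$ and the last $t_0$ depths, there are at most $3^{3t_0}e^{3\sqrt M}$ open nodes of depth $H$. This bound also holds for $H<3t_0$. There are at most $n+1$ depths, and every non-root node is one of three children of an open node, which proves the proposition. ∎
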